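# Matching Bounds for the Order of Deterministic Methods at Highly Degenerate Isolated Solutions of Analytic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence of SQP methods is usually proved under a constraint qualification and a second order sufficient condition. This paper asks how fast any method can be when both are dropped. We consider real analytic problems in $n\ge 2$ variables whose feasible set lies in a known ball, and whose solution is unique and satisfies a growth condition with exponent $\mu$. The methods are deterministic, compute exactly, may know $\mu$, and evaluate derivatives up to a fixed order $r$. For fixed $n,r$ and large $\mu$, we prove that the best R-order per evaluation is $1+\Theta\big((\ln\ln\mu/\ln\mu)^{n-1}\big)$. An order of this size is attained by a globally convergent conceptual algorithm that uses function values only. The matching bound holds even for problems with a single K–T point and no active constraint. In particular, no such method has one order above 1 on all analytic problems in two variables.

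**Key words:** Nonlinear optimization, SQP method, Degenerate solution, Superlinear convergence, Optimal order

## 1. Introduction

The subject of this paper is the nonlinear program

$$
\min_{x\in R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
$$

where $f$ and the $g_i$ are real analytic on $R^n$. An equality constraint is written as two inequalities.

Much work on SQP aims at a method that starts anywhere and finishes superlinearly at a small cost per step. Burke and Han (1989) and Zhou (1997) made the subproblem consistent at every point. Zhang and Zhang (2001) combined Zhou's subproblem with a nonmonotone line search, so that each iteration eventually needs only one new evaluation point. Their rate analysis assumes linearly independent active gradients, strict complementarity and strong second order sufficiency. Counting evaluations is essential here, because an order per iteration can be raised at will by merging iterations.

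These assumptions have been weakened in several ways. Stabilized SQP (Wright, 1998; Fernández and Solodov, 2010) needs no constraint qualification, but keeps second order sufficiency. Lee and Wright (2026) allow Hölderian error bounds in a restricted range of exponents. The tensor methods of Doikov and Nesterov (2022) are superlinear on uniformly convex problems when the order of the derivatives is at least the growth exponent.

For singular equations there are accelerated Newton methods (Griewank, 1985) and homotopy endgames (Morgan et al., 1992). Karapetyants et al. (2026) give a superlinear endgame for corank one. Deflation (Lecerf, 2002; Leykin et al., 2006) restores quadratic convergence, but the order of the derivatives it needs depends on the singularity.

In one variable, degeneracy costs only a constant factor: the iteration of Schröder (1870) is quadratic at a zero of any multiplicity. We ask whether this remains true in several variables, and if not, what degeneracy costs. Let $\Phi(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. We measure degeneracy by the exponent $\mu$ in

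$$
\max\{f(x)-f(x^*),\ \Phi(x)\}\ \ge\ c\,\|x-x^*\|^{\mu}\quad\text{for all $x$ near }x^*, \tag{2}
$$

where $c>0$. Second order sufficiency gives $\mu=2$. By the Łojasiewicz inequality (Bierstone and Milman, 1988), every strict local minimizer of (1) satisfies (2) for some $\mu$, whether or not multipliers exist.

For deterministic methods with derivatives of bounded order, fixed $n\ge2$ and large $\mu$, we prove that doubling the number of correct digits asymptotically costs

$$
\Theta\Big(\big(\ln\mu/\ln\ln\mu\big)^{n-1}\Big)
$$

evaluations in the worst case. Thus Schröder's result has no analogue in two or more variables. On the other hand, the cost is far below the roughly $\mu^n$ values needed to fit a polynomial of degree $\mu$. We know of no earlier proof of either bound.

Several ingredients are classical. Optimal orders at simple zeros were studied by Traub (1964) and Brent et al. (1973). Changing a function without changing earlier answers is the technique of the latter paper and of Nemirovsky and Yudin (1983). Sums of zeros were recovered from logarithmic derivatives by Delves and Lyness (1967). Our nested coordinates are modelled on Tschirnhaus transformations and weighted orders in resolution of singularities (Bierstone and Milman, 1988; Abramovich et al., 2024), and are related to those of Lecerf (2002).

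Section 2 contains the definitions and the local structure of a solution. The algorithm is given in Section 3 and analysed in Section 4. Section 5 proves that its order is optimal up to a constant factor in the excess over one. Section 6 discusses examples and limitations.

We use the following symbols.

(1) $\Omega$ is the closed Euclidean unit ball.

(2) $n\ge2$, $r\ge0$ and $\mu\ge16$ are integers. Note that (2) remains true when $\mu$ is increased.

(3) $\ell=\ln\mu$ and $\lambda=\ln\ell/\ell$.

(4) $C$ and $c$ are positive constants that may change from line to line.

## 2. Definitions and Lemmas

DEFINITION 2.1. $\mathcal C(n,\mu)$ is the class of problems (1) whose feasible set lies in $\Omega$ and which have a unique global minimizer $x^*$, at which (2) holds.

Any strict local minimizer can be put in this form by adding a ball constraint and rescaling.

DEFINITION 2.2. An *evaluation* at $z$ returns $f,g_1,\dots,g_m$ and all their derivatives of order at most $r$ at $z$. A *method of type $r$* is any deterministic rule that, from the first $k$ evaluations, selects an approximation $v_k$ and the next evaluation point $z_{k+1}$. It *attains order* $\omega>1$ on a problem if, for some $c>0$,

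$$\|v_k-x^*\|\le\exp(-c\,\omega^k)\quad\text{for all large }k.$$

The supremum of the orders that a single method of type $r$ attains on all of $\mathcal C(n,\mu)$ is denoted by $\omega^*(n,r,\mu)$.

Memory and arithmetic are unrestricted. The starting point is part of the method, and a method that stops is regarded as repeating its last point.

For the rest of this section, fix a problem in $\mathcal C(n,\mu)$. Constants may depend on it. The first lemma is a known exact penalty property (cf. Warga, 1992).

LEMMA 2.1. *For all large $\alpha$, the function $P_\alpha=f+\alpha\Phi^{1/\mu}$ satisfies $P_\alpha\ge f(x^*)$ on $\Omega$.*

*Proof.* By compactness and uniqueness, (2) holds on all of $\Omega$ with a smaller $c$. If $x\in\Omega$ and $f(x)<f(x^*)$, then $f(x^*)-f(x)\le C\|x-x^*\|\le C\Phi(x)^{1/\mu}$. □

Now translate $x^*$ to $0$. Let $\mathcal F$ be the list consisting of $f-f(x^*)$ and the active $g_i$. Put $\nu(F)=1$ for its first member and $\nu(F)=0$ for the others.

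We shall construct analytic germs $\phi_i(x_{i+1},\dots,x_n)$ vanishing at $0$, with $\phi_n=0$, and put $X_i=x_i-\phi_i$. *Chart $j$* is the coordinate system $(X_1,\dots,X_{j-1},x_j,\dots,x_n)$.

A *weight of level $j$* is a vector $w$ of $j$ positive integers with $w_j=1$. In chart $j$, give $X_i$ degree $w_i$ and give $x_j,\dots,x_n$ degree one. The least degree occurring in the Taylor series of $F$ is $\operatorname{ord}_wF$. The terms of that degree make up the *initial form*. The order is unchanged by an analytic change of the variables $x_j,\dots,x_n$ that fixes $0$, such as replacing $x_j$ by $X_j$.

A *triple of level $j$* is $(F,w,d)$, where $F\in\mathcal F$, $w$ is a weight of level $j$, and $d$ is an integer with

$$\operatorname{ord}_wF\ge d\ge1+\nu(F).$$

At level $j$ we write $\xi=x_j$ and $y=(x_{j+1},\dots,x_n)$.

LEMMA 2.2. *After a linear change of variables with a rational matrix, there are germs $\phi_j$, integers $\beta_1,\dots,\beta_{n-1}\in[1,\mu]$ and finite sets $\mathcal W_j$ of triples of level $j$ with the following properties. Write $u_{ij}=\beta_i\cdots\beta_{j-1}$ and $u_{jj}=1$.*

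*(a) If $(F,w,d)\in\mathcal W_j$ and $j<n$, then $(F,(\beta_jw,1),\beta_jd)\in\mathcal W_{j+1}$.*

*(b) Every weight in $\mathcal W_j$ satisfies $u_{ij}\le w_i\le2^{j-1}u_{ij}$.*

*(c) For each $j$ there are a distinguished triple $(F,w,d)\in\mathcal W_j$ and a rational vector $\kappa\in R^{j-1}$ such that, with $F$ written in chart $j$, the function*

$$
\Psi_j(t,\xi,y)=F(\kappa_1t^{w_1},\dots,\kappa_{j-1}t^{w_{j-1}},\xi+t,y)-\nu(F)F(0,\dots,0,\xi,y)
$$

*has an analytic factorization*

$$
\Psi_j=U(t,\xi,y)\,\big(t^d+a_1(\xi,y)t^{d-1}+\dots+a_d(\xi,y)\big). \tag{3}
$$

*Here $U(0)\neq0$, all $a_l(0)=0$, and $a_1$ is the product of $\xi-\phi_j(y)$ and a nonvanishing analytic function.*

*Proof.* We use induction on $j$. If $j>1$, let $\beta=\beta_{j-1}$ be the largest integer in $[1,\mu]$ such that $\operatorname{ord}_{(\beta w,1)}F\ge\beta d$ for all $(F,w,d)\in\mathcal W_{j-1}$. The value $1$ qualifies. We first find a triple $(F,w',d')$ of level $j$ with $d'=\operatorname{ord}_{w'}F$ whose initial form $P$ involves at least one of $x_j,\dots,x_n$.

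Suppose $j>1$ and $\beta<\mu$. Some $(F,w,d)\in\mathcal W_{j-1}$ then has $d'=\operatorname{ord}_{w'}F<(\beta+1)d$, where $w'=((\beta+1)w,1)$. Clearly $d'\ge d$. A monomial of $F$ in $X_1,\dots,X_{j-1}$ alone has $w'$-degree at least $(\beta+1)d$, so it does not occur in $P$. This is the required triple.

Suppose instead that $j=1$ or $\beta=\mu$. Restrict the functions to the manifold $X_1=\dots=X_{j-1}=0$, and take a ray from $0$ in its coordinates $x_j,\dots,x_n$. If the restriction of $f$ has a nonzero gradient at $0$, choose a descent ray. By (2), some $F\in\mathcal F$ satisfies $F\ge c\|x\|^\mu$ at points of the ray tending to $0$. Its restriction therefore vanishes to an order $d'\le\mu$.

If this $F$ is $f-f(x^*)$, the choice of the ray forces $d'\ge2$. Take $w'=(1)$ when $j=1$. Otherwise take $w'=((\mu+1)w,1)$ for any weight $w$ in $\mathcal W_{j-1}$. Every $X_i$ then has degree above $\mu$, so $P$ is the initial form of the restriction. Again we have the required triple.

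Let $\mathcal W_j$ consist of this triple and those prescribed by (a). Then (b) follows by induction. Rename the new triple $(F,w,d)$.

For $\kappa\in R^{j-1}$ and $e\in R^{n-j+1}$, both $P(\kappa,e)$ and $e^T\nabla_eP(\kappa,e)$ are nonzero polynomials. Choose a rational point at which their values $b_0,b_1$ are nonzero. Change $x_j,\dots,x_n$ linearly so that $e$ becomes the first coordinate vector. This does not affect the earlier levels. We obtain

$$
\Psi_j(t,0,0)=b_0t^d+O(t^{d+1}),\qquad \partial_\xi\Psi_j(t,0,0)=b_1t^{d-1}+O(t^d).
$$

The second formula uses $\nu(F)\partial_\xi F(0)=0$, which holds because $d\ge1+\nu(F)$.

The Weierstrass preparation theorem gives (3). Differentiating (3) shows that $\sum_l\partial_\xi a_l(0)t^{d-l}$ vanishes to order exactly $d-1$. Hence $\partial_\xi a_1(0)\ne0$, and we define $\phi_j$ by solving $a_1=0$ for $\xi$. □

Expand $F=\sum_\gamma F_\gamma(y)X^\gamma$ in powers of $X=(X_1,\dots,X_j)$, and define

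$$
\rho_j(y)=\max\big\{|F_\gamma(y)|^{1/(d-w\cdot\gamma)}:\ (F,w,d)\in\mathcal W_j,\ w\cdot\gamma<d\big\}.
$$

LEMMA 2.3. *Near the origin, $\rho_j(y)\le C\|y\|$, and $\rho_n=0$. Fix $R\ge1$. For small $y$ and small $s>0$ with $s\ge\rho_j(y)$, the following hold.*

*(a) If $(F,w,d)\in\mathcal W_j$, then $|F|\le Cs^d$ for complex $X$ with $|X_i|\le Rs^{w_i}$, $i\le j$.*

*(b) If $j>1$ and $|\xi-\phi_j(y)|\le s$, then $\rho_{j-1}(\xi,y)\le Cs^{\beta_{j-1}}$.*

*(c) If $\xi$ is complex and $|\xi-\phi_j(y)|\le s$, then the roots of the polynomial in (3) have modulus at most $Cs$.*

*Proof.* The function $F_\gamma$ vanishes at $0$ to order at least $d-w\cdot\gamma$. This gives the first assertions.

In (a), each of the finitely many terms with $w\cdot\gamma<d$ is $O(s^d)$ by the definition of $\rho_j$. By Cauchy's estimates, the other terms have sum at most $C\sum_{w\cdot\gamma\ge d}(Cs)^{w\cdot\gamma}=O(s^d)$.

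For (b), let $(F,w,d)\in\mathcal W_{j-1}$ and $\beta=\beta_{j-1}$. Apply (a) to $(F,(\beta w,1),\beta d)$. Cauchy's estimates in $X_1,\dots,X_{j-1}$ give $|F_\gamma(\xi,y)|\le Cs^{\beta(d-w\cdot\gamma)}$.

For (c), part (a) gives $|\Psi_j|\le Cs^d$ for $|t|\le s$. The polynomial in (3) obeys the same bound. Hence $|a_l|\le Cs^l$, which bounds its roots by $Cs$. □

LEMMA 2.4. *Fix an integer $D\ge1$. For small $h>0$, interpolate by polynomials of degree at most $2D$ in each of $\tau,\zeta$ at the nodes*

$$
(\tau,\zeta)=(1+lh,\ l'h),\qquad 0\le l,l'\le2D. \tag{4}
$$

*Suppose the data differ by at most $\eta_2$ from the values of $\Pi+E$. Here $\Pi$ is such a polynomial, and $E$ is holomorphic with $|E|\le\eta_1$ on $\Delta=\{|\tau-1|\le\frac12,\ |\zeta|\le2\}$. Then the coefficients of the interpolant differ from those of $\Pi$ by at most $C(\eta_1+h^{-4D}\eta_2)$, where $C$ depends only on $D$.*

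*Proof.* Interpolation reproduces $\Pi$. In the Newton form, the divided differences of $E$ are $O(\eta_1)$ by Cauchy's integral formula, uniformly in $h$. Those of the data errors are $O(h^{-4D}\eta_2)$. □

## 3. Algorithm Model

The germs $\phi_j$ are unknown, but the algorithm needs only the discrete part of Lemma 2.2. A *scheme* consists of:

- an invertible rational matrix;
- integers $\beta_1,\dots,\beta_{n-1}\in[1,\mu]$;
- for each $j$, the name of a problem function $F$, a weight $w$ of level $j$, a positive integer $d$ and a rational vector $\kappa\in R^{j-1}$.

There are countably many schemes. The one given by Lemma 2.2 is called *correct*. Put

$$
\beta_0=1,\quad \theta_j=5^{\,j-n},\quad L=2+\lceil\ell^{1/4}\rceil,\quad L_1=2,\quad L_j=L\ \ (j\ge2).
$$

Then $4\le L\le\mu$.

The following two procedures work in the variables of a scheme. They refer to a current point $\hat x$ and a number $\epsilon\in(0,\frac12]$. Each is meant to approximate $\phi_j(y)$.

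**Procedure $\mathrm{Locate}_j(y,\delta)$**, for $j<n$:

Set $\xi=\hat x_j$ and $s=\epsilon^{\theta_j}$. While $s>\delta$, replace $\xi$ by $\mathrm{Refine}_j(y,\xi,s,L_j)$ and then $s$ by $s^{L_j}$. Return $\xi$.

**Procedure $\mathrm{Refine}_j(y,\xi_0,\delta,K)$**, with the data $F,w,d,\kappa$ of level $j$:

R1. Set $D=2K$, $t_0=\delta^{1/2}$, $h=t_0^{\beta_{j-1}}$, and $\delta_i=t_0^{u_{ij}/2}$ for $i<j$. To each node (4) attach $t=t_0\tau$ and $\xi=\xi_0+\delta\zeta$.

R2. For each node and for $\sigma=0,1$, build a point $z^\sigma=(x_1,\dots,x_j,y)$. Set $x_j=\xi+\sigma t$. Then, for $i=j-1,\dots,1$ and $y'=(x_{i+1},\dots,x_j,y)$, set

$$
\xi'=\mathrm{Locate}_i(y',\delta_i),\qquad x_i=\mathrm{Refine}_i(y',\xi',2\delta_i,2^{n+3}K)+\sigma\kappa_it^{w_i}.
$$

There is one exception. For $i=j-1$, call Locate only at the node $(1,0)$, once for each $\sigma$, and reuse these two results at the other nodes.

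R3. Evaluate the problem at these points. Interpolate, as in Lemma 2.4, the values

$$
\tau^D\ln\big|\big(F(z^1)-\nu(F)F(z^0)\big)/t^d\big|.
$$

Let $\pi(\zeta)$ be the coefficient of $\tau^{D-1}$ in the interpolant. Return $\xi_0+\delta\zeta$, where $\zeta$ is the least zero of $\pi$ in $[-2,2]$.

A *guess* consists of a scheme, a rational point $\hat x$, a rational $\epsilon\in(0,\frac12]$ and a positive integer $\alpha$.

**Algorithm A:**

Initial: Given $n$ and $\mu$, fix an enumeration of all guesses and a dense sequence $q_1,q_2,\dots$ in $\Omega$. Set $k=0$.

Step 1. Take the next guess.

Step 2. Set $k:=k+1$ and evaluate the problem at $q_k$.

Step 3. Compute $x_n^+=\mathrm{Refine}_n(\emptyset,\hat x_n,\epsilon,L)$ and

$$
x_j^+=\mathrm{Locate}_j\big((x^+_{j+1},\dots,x^+_n),\ \epsilon^{L-1+j/n}\big),\qquad j=n-1,\dots,1.
$$

If a logarithm or a zero required in R3 does not exist, go to Step 1.

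Step 4. Go to Step 1 unless

$$
\|x^+-\hat x\|\le2\epsilon,\qquad \Phi(x^+)\le\epsilon,\qquad f(x^+)\le\min_{i\le k}P_\alpha(q_i)+\epsilon .
$$

Step 5. Set $\hat x:=x^+$ and $\epsilon:=\epsilon^{L-1}$, and go to Step 2.

REMARK.

(1) The approximation reported at any time is the current $\hat x$, expressed in the original variables.

(2) The unknown value $f(x^*)$ cancels in R3, so the algorithm has type $0$.

(3) The procedures commute with translations. We may therefore keep $x^*=0$ in the analysis.

## 4. Global and Superlinear Convergence

LEMMA 4.1. *For any guess, one pass through Steps 2–4 takes at most $N=C\ell\,\lambda^{2-n}$ evaluations, where $C$ depends only on $n$.*

*Proof.* Every call at level $j$ has $\delta\ge\epsilon^{\mu^{n-j}}$, and every call of $\mathrm{Refine}_j$ has $K\le2^{(n+3)(n-j)}L$. Indeed, this is true in Step 3, and it is inherited by nested calls because $u_{ij}\le\mu^{j-i}$.

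Thus Refine has at most $C\sqrt\ell$ nodes. The loop of $\mathrm{Locate}_j$ runs at most $1+n\ln(5\mu)/\ln L_j$ times. This is at most $C\ell$ for $j=1$, and at most $C/\lambda$ for $j\ge2$.

Let $R_j$ and $E_j$ be the largest costs of $\mathrm{Refine}_j$ and $\mathrm{Locate}_j$. Then $R_1\le C\sqrt\ell$. Also $E_1\le C\ell$, since $L_1=2$. For $j\ge2$, the exception in R2 gives

$$
R_j\le2E_{j-1}+C\sqrt\ell\Big(1+\sum_{i<j}R_i+\sum_{i<j-1}E_i\Big),\qquad E_j\le CR_j/\lambda .
$$

Since $\sqrt\ell\le1/\lambda$, induction yields $R_j\le C\ell\lambda^{2-j}$ for $j\ge2$, and $E_j\le C\ell\lambda^{1-j}$ for $j\ge1$. A pass costs at most $2+R_n+\sum_{j<n}E_j$. □

Call a procedure call at level $j$ *legal* if

$$
\|y\|\le\epsilon^{2\theta_j},\qquad \rho_j(y)\le\delta\le\epsilon^{\theta_j}.
$$

For Refine we also require $|\xi_0-\phi_j(y)|\le\delta$ and $2\le K\le2^{(n+3)(n-j)}L$.

LEMMA 4.2. *Suppose that the scheme is correct, $\|\hat x\|\le\epsilon$, and $\epsilon$ is sufficiently small. Then a legal call of $\mathrm{Locate}_j$ returns $\phi_j(y)$ with error at most $\delta$. A legal call of $\mathrm{Refine}_j$ returns it with error at most $\delta^K$.*

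*Proof.* Constants here depend on the problem, the scheme and $\mu$, but not on $\epsilon$ or $\delta$.

The claim for $\mathrm{Locate}_j$ follows from that for $\mathrm{Refine}_j$. Indeed, $|\hat x_j-\phi_j(y)|\le\epsilon+C\epsilon^{2\theta_j}\le\epsilon^{\theta_j}$. The loop preserves $|\xi-\phi_j(y)|\le s$, and its calls are legal because $s>\delta\ge\rho_j(y)$.

Now assume both claims below level $j$, and consider $\mathrm{Refine}_j$. We first show, by downward induction on $i$, that each point built in R2 satisfies

$$
\max\{\rho_i,|X_i|\}\le Ct_0^{u_{ij}}. \tag{5}
$$

For $i=j$ this is clear. Suppose it holds at the indices above $i$. Lemma 2.3(b) gives $\rho_i(y')\le Ct_0^{u_{ij}}=C\delta_i^2\le\delta_i$. Moreover,

$$
\|y'\|\le C\epsilon^{\theta_j/2}\le\epsilon^{2\theta_i},\qquad 2\delta_i\le2\epsilon^{\theta_j/4}\le\epsilon^{\theta_i}.
$$

So the call of Locate is legal. If its result is reused from the node $(1,0)$, then $i=j-1$ and $y'$ has moved by $O(h)=O(\delta_i^2)$. In both cases $|\xi'-\phi_i(y')|\le2\delta_i$, so the call of Refine is legal too.

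By Lemma 2.2(b), $5D\beta_{j-1}+w_i\le(10K+2^{n-1})u_{ij}\le2^{n+2}Ku_{ij}$. Consequently

$$
|X_i-\sigma\kappa_it^{w_i}|\le(2\delta_i)^{2^{n+3}K}\le Ch^{5D}t_0^{w_i}. \tag{6}
$$

Since $w_i\ge u_{ij}$, this completes the proof of (5).

Apply Lemma 2.3(a) with $s=t_0$ and a sufficiently large $R$. Cauchy's estimates and (6) give

$$
\big|F(z^1)-\nu(F)F(z^0)-\Psi_j(t,\xi,y)\big|\le Ch^{5D}t_0^d .
$$

For $(\tau,\zeta)\in\Delta$ we have $|\xi-\phi_j(y)|\le3\delta$. By Lemma 2.3(c), the roots $t_1,\dots,t_d$ of the polynomial in (3) are $O(\delta)=O(t_0^2)$. Hence $|\Psi_j|\ge ct_0^d$ on $\Delta$. The data in R3 therefore differ by $O(h^{5D})$ from the values of $\tau^D\Lambda$, where

$$
\Lambda=\log(\pm U)+\sum_{l=1}^d\log(1-t_l/t)=\sum_{k\in\mathbb Z}c_k(\xi,y)\,t^k
$$

and the sign is that of $U(0)$.

For $k\ge1$ we have $c_{-k}=-\frac1k\sum_lt_l^k$, which is a polynomial in $a_1,\dots,a_d$. In particular $c_{-1}=a_1$. All the $c_k$ are holomorphic in a fixed neighborhood of the origin.

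On $\Delta$, the terms with $|k|>D$ have sum $O(t_0^{D+1})$. In each remaining term, replace $c_k$ by its Taylor polynomial of degree $2D$ in $\xi$ at $\xi_0$. The additional error is $O(\delta^{2D+1}t_0^{-D})=O(t_0^{D+1})$.

So $\tau^D\Lambda$ is within $O(t_0^{D+1})$ of a polynomial of degree at most $2D$ in each of $\tau,\zeta$. Its coefficient of $\tau^{D-1}$ is the Taylor polynomial of $a_1/t_0$. Since $h\le t_0$, Lemma 2.4 gives

$$
|t_0\pi(\zeta)-a_1(\xi_0+\delta\zeta,y)|\le Ct_0^{D+1}=C\delta^{K+1/2},\qquad -2\le\zeta\le2 .
$$

By Lemma 2.2(c), the values of $a_1$ at $\zeta=\pm2$ have opposite signs and modulus at least $c\delta$. Thus $\pi$ has a zero in $[-2,2]$. Every such zero gives $|\xi-\phi_j(y)|\le C\delta^{K+1/2}\le\delta^K$. □

THEOREM 4.1. *There is $c=c(n)>0$ with the following property. For every $\mu\ge16$ and every problem in $\mathcal C(n,\mu)$, Algorithm A executes Step 1 only finitely often, converges to $x^*$, and attains order $1+c\lambda^{n-1}$.*

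*Proof.* Consider a guess with the correct scheme, with $\alpha$ as in Lemma 2.1, and with $\|\hat x-x^*\|\le\epsilon$ for a sufficiently small $\epsilon$. Such a guess occurs in the enumeration. We show that it is never abandoned.

Lemma 4.2 gives $|x_n^+-x_n^*|\le\epsilon^L$. Suppose that the coordinates after the $j$th have errors $O(\epsilon^{L-1+(j+1)/n})$. The bound $\rho_j(y)\le C\|y\|$ makes the call of $\mathrm{Locate}_j$ in Step 3 legal. So $x_j^+$ has error $O(\epsilon^{L-1+j/n})$.

Hence $\|x^+-x^*\|\le C\epsilon^{L-1+1/n}\le\epsilon^{L-1}$. By Lemma 2.1 and the Lipschitz continuity of $f$ and $\Phi$ near $x^*$, all tests in Step 4 hold. The same argument applies to every later pass.

It follows that the algorithm eventually keeps one guess forever, though possibly an earlier one. For that guess, the first test in Step 4 shows that $\hat x$ converges to a point $\bar x$, with $\|\hat x-\bar x\|\le4\epsilon$ throughout.

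The second test shows that $\bar x$ is feasible. The third gives $f(\bar x)\le P_\alpha(q_i)$ for every $i$. By density, $f(\bar x)\le P_\alpha(x^*)=f(x^*)$, so $\bar x=x^*$.

Each pass raises $\epsilon$ to the power $L-1$ and costs at most $N$ evaluations. The order $(L-1)^{1/N}$ is therefore attained. Finally, $\ln(L-1)\ge\frac14\ln\ell$, so Lemma 4.1 gives $(L-1)^{1/N}\ge1+c\lambda^{n-1}$. □

## 5. Optimality of the Order

We now construct an objective function while a method is running.

Let $\mathcal B$ be the Banach algebra, under the supremum norm, of bounded holomorphic functions on $\{x\in\mathbb C^n:|\mathrm{Im}\,x_i|<\pi/4\text{ for all }i\}$ that are real on $R^n$. It contains $\tanh x_i$, which has norm $1$. By Cauchy's estimates, the norm controls every derivative uniformly on $R^n$. A function is *flat* at $z$ if it vanishes there together with its derivatives of order at most $r$.

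Fix positive even integers $e_2,\dots,e_n$. A *state of level $j$* is a list $H_1,\dots,H_j,W_2,\dots,W_j$ of elements of $\mathcal B$. It defines

$$
S_1=H_1^2,\qquad S_i=H_i^{e_i}+(1+W_i)S_{i-1}.
$$

The *base state* is $H_i=\tanh x_i$, $W_i=0$. The distance between two states is the largest norm of a difference of entries.

The *game of level $j$ with parameter $\delta$* starts from any state within $2^{-j}$ of the base state. In move $k$, an opponent names a point $z_k\in R^n$ and a function $Q_k\in\mathcal B$ such that

$$
\|Q_k\|\le1,\qquad |Q_k(z_l)|\ge\delta\quad(l\le k).
$$

We reply by changing the state, subject to three rules.

(i) Each entry changes by a multiple of $Q_k$ in $\mathcal B$.

(ii) The resulting change of $S_j$ is flat at $z_1,\dots,z_{k-1}$.

(iii) The norms of all changes made in the game have sum at most $C\delta$.

Until the proof of Theorem 5.1, constants may depend on $r$, on the $e_i$ and on the integers $J,B$ below. They do not depend on $\delta$, the initial state or the opponent.

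For small $\delta$, rule (iii) keeps the state within $2^{1-j}$ of the base state. Thus $\|H_i\|\le2$, and $S_i\ge0$ on $R^n$. Moreover, a game of level $j-1$ can be started at any time.

DEFINITION 5.1. *Property $(j,J,B)$* means that, for all sufficiently small $\delta$, we can play $J$ moves at level $j$ so that afterwards $S_j(z_l)\ge\delta^B$ for all $l\le J$.

LEMMA 5.1. *Let $b=2r+3$. Property $(1,J,2b^J)$ holds for every $J$.*

*Proof.* Put $p_k=\delta^{b^k}$, with $\delta\le1/8$. We maintain $|H_1(z_l)|\ge p_l$ at all points named so far.

If $|H_1(z_k)|\ge p_k$, change nothing. Otherwise $|H_1(z_k)-H_1(z_l)|\ge p_l/2$ for all $l<k$. Add to $H_1$ the function

$$
\pm\,\delta Q_k\prod_{l<k}\Big(\frac{H_1-H_1(z_l)}4\Big)^{r+1},
$$

with the sign chosen to increase $|H_1(z_k)|$. This function has norm at most $\delta$ and is flat at the earlier points. Its modulus at $z_k$ is at least

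$$
\delta^2\prod_{l<k}p_l^{2(r+1)}=\delta^{\,2+b^k-b}\ge p_k .
$$

After $J$ moves, $S_1(z_l)\ge p_J^2$ for all $l\le J$. □

The next lemma is the main step. Points at which $H_j$ is very small are sent to a game of lower level, which keeps $S_{j-1}$ relatively large there. We can then move the zero set of $H_j$ and conceal the change in $W_j$.

LEMMA 5.2. *Suppose that property $(j-1,J,B)$ holds. Put $A=3(r+1)J+3$, and assume $e_j\ge A^2B$. For small $\delta$, we can play the game of level $j$ forever so that, for each $t\ge0$,*

$$
|H_j(z_k)|\ge\delta^{A^{t+1}}\qquad(tJ<k\le(t+1)J) \tag{7}
$$

*at all times after the reply to move $(t+1)J$. In particular, property $(j,tJ,e_jA^t)$ holds for every $t\ge1$.*

*Proof.* Write $H,W,S,e$ for $H_j,W_j,S_{j-1},e_j$. The moves $tJ<k\le(t+1)J$ form *stage $t$*. Put $\epsilon_t=\delta^{A^t}$.

We maintain the stronger statement that every point of a completed stage $s$ has $|H|\ge2^{J+3}\epsilon_{s+1}$. Consider stage $t$, and put $\epsilon=\epsilon_t$. The functions $H$ and $W$ are changed only at the end of the stage.

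*Sorting the points.* Start with the interval $[0,2^{J+2}\epsilon]$. If $|H(z_k)|$ is at most the midpoint of the current interval, call $z_k$ *near* and keep the upper half. Otherwise call it *far* and keep the lower half. Near points have $|H|\le2^{J+2}\epsilon$. The value of $|H|$ at any far point exceeds its value at any near point by at least $4\epsilon$.

Let $\mathcal N$ list the near points of this stage named so far. Let $\mathcal E$ list its far points named so far, together with all points of earlier stages. Repetitions are kept. Define

$$
Q=Q_k\prod_{z\in\mathcal E}\Big(\frac{H-H(z)}4\Big)^{r+1}.
$$

Then $\|Q\|\le1$, and $Q$ is flat on $\mathcal E$.

At a near point, $|H-H(z)|/4$ is at least $\epsilon$ if $z$ is far. It is at least $\epsilon_{s+1}$ if $z$ belongs to a stage $s<t$. Since $\prod_{s=1}^t\epsilon_s\ge\epsilon^2$ and $\delta\ge\epsilon$, we obtain

$$
|Q|\ge\epsilon^{1+3(r+1)J}=\epsilon^{A-2}\quad\text{on }\mathcal N. \tag{8}
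$$

*The inner game.* At the beginning of the stage, start a game of level $j-1$ with parameter $\epsilon^{A-2}$. When $z_k$ is near, submit $(z_k,Q)$ to this game and adopt its reply. The move is allowed by (8).

The change of $S$ is flat at the earlier near points. It is a multiple of $Q$, so it is also flat on $\mathcal E$. Thus (i) and (ii) hold at level $j$. When $z_k$ is far, change nothing.

The remaining operations are part of the reply to the last move of the stage. If $\mathcal N$ is empty, omit them. Otherwise resubmit a near point, with the current $Q$, until the inner game has had $J$ moves. Then

$$
S(z)\ge\epsilon^{(A-2)B}\qquad(z\in\mathcal N). \tag{9}
$$

*Moving $H$.* Choose $a\in[0,\epsilon]$ such that

$$|H(z)+aQ(z)|\ge\frac{\epsilon\,|Q(z)|}{4J}\qquad(z\in\mathcal N).$$

This is possible because each of at most $J$ points excludes an interval of length $\epsilon/(2J)$.

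Put $\tilde H=H+aQ$. By (8), $|\tilde H|\ge\epsilon^{A-1}/(4J)\ge2^{J+3}\epsilon^A$ on $\mathcal N$. The values on $\mathcal E$ are unchanged, and far points have $|H|\ge4\epsilon$. So the maintained statement holds with $\tilde H$ in place of $H$.

*Concealing the change.* We have

$$
\tilde H^e-H^e=aQZ,\qquad Z=\sum_{i=0}^{e-1}H^i\tilde H^{e-1-i}.
$$

Put $M=(r+1)|\mathcal N|\le A/3$. Let $R_i$ be the remainder of the monomial $X^i$ modulo $\prod_{z\in\mathcal N}(X-H(z))^{r+1}$. Define $\tilde R_i$ in the same way from $\tilde H$.

The roots of both divisors are $O(\epsilon)$. The coefficient of $X^l$ in either remainder is zero or a homogeneous polynomial of degree $i-l$ in those roots, and $l<M$. Hence $\|R_i(H)\|$ and $\|\tilde R_i(\tilde H)\|$ are at most $C\epsilon^{i-M}$. The function

$$
\tilde Z=\sum_{i=0}^{e-1}R_i(H)\tilde R_{e-1-i}(\tilde H)
$$

therefore has norm at most $C\epsilon^{e-1-2M}$. Also, $Z-\tilde Z$ is flat on $\mathcal N$.

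Define a polynomial $V$ by

$$
1-sV(s)=\prod_{z\in\mathcal N}\big(1-s/S(z)\big)^{r+1}.
$$

Then $1-SV(S)$ is flat on $\mathcal N$. By (9), $\|V(S)\|\le C\epsilon^{-M(A-2)B}$.

Replace $H$ by $\tilde H$ and $W$ by $W-aQ\tilde ZV(S)$. The resulting change of $S_j$ is

$$
aQ\big(Z-\tilde Z\,SV(S)\big),
$$

which is flat on both $\mathcal E$ and $\mathcal N$. The change of $W$ has norm at most

$$
C\epsilon^{\,e-2M-M(A-2)B}\le C\epsilon^{\,e-MAB}\le C\epsilon ,
$$

because $e\ge A^2B$.

The changes made in stage $t$ thus have total norm at most $C\epsilon_t$, with $C$ independent of $t$. Summing over $t$ proves (iii). This establishes (7). The last assertion follows from $S_j\ge H_j^{e_j}$ on $R^n$. □

THEOREM 5.1. *Fix $n\ge2$ and $r\ge0$. There is $C=C(n,r)$ such that the following holds for all sufficiently large $\mu$. For every countable family of methods of type $r$, there is a problem*

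$$
\min f(x)\quad\text{s.t.}\quad\|x\|^2-1\le0 \tag{10}
$$

*in $\mathcal C(n,\mu)$ on which no member of the family attains an order greater than $1+C\lambda^{n-1}$. Its solution is an interior point and is its only K–T point.*

*Proof.* Let $T\ge3$ be an integer, and put $T'=\lceil T/\ln T\rceil$. Define $J_1=T$ and $B_1=2b^T$. For $j=2,\dots,n$, define

$$
A_j=3(r+1)J_{j-1}+3,\qquad e_j=A_j^2B_{j-1},\qquad J_j=T'J_{j-1},\qquad B_j=e_jA_j^{T'}.
$$

The $e_j$ are even. By Lemmas 5.1 and 5.2, property $(j,J_j,B_j)$ holds for each $j$.

Induction gives $\ln A_j\le C_0\ln T$ and $\ln e_j\le C_0T$, with $C_0=C_0(n,r)$. Choose $T=\lfloor\ell/C_0\rfloor$. Then $e_j\le\mu$ for all $j$. Since $J_{n-1}\ge T(T/\ln T)^{n-2}$, the number $\bar\omega=A_n^{1/J_{n-1}}$ satisfies

$$
\ln\bar\omega\le C_0(\ln T/T)^{n-1}.
$$

Hence $\bar\omega\le1+C(n,r)\lambda^{n-1}$ for large $\mu$.

First consider a single method. Play the game of level $n$ from the base state, with a small $\delta$. Take $Q_k=1$, and let $z_k$ be the method's evaluation points. After each reply, give the method the derivatives at $z_k$ of the current $S_n$ and of the constraint in (10).

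By (iii), the states converge in $\mathcal B$ to a state within $O(\delta)$ of the base state. Let $f$ be its function $S_n$. This function is analytic on $R^n$. By (ii), all answers given to the method are correct for $f$.

We check the claims about (10). On $\Omega$, the map $\mathbf H=(H_1,\dots,H_n)$ is $C^1$-close to $(\tanh x_1,\dots,\tanh x_n)$. It is therefore strongly monotone there and points outward on the boundary. So it has a unique zero $x^*$ in $\Omega$, this zero is interior, and $\|\mathbf H(x)\|\ge c\|x-x^*\|$ on $\Omega$.

With $e_1=2$, we can write $f=\sum_jV_jH_j^{e_j}$, where $V_j=\prod_{i>j}(1+W_i)$ is $C^1$-close to $1$. Thus $f(x^*)=0$ and $f\ge c\|x-x^*\|^\mu$ on $\Omega$. So (10) belongs to $\mathcal C(n,\mu)$.

Let $Y=(\mathbf H')^{-1}(H_1/e_1,\dots,H_n/e_n)^T$. For small $\delta$,

$$
\nabla f^TY=\sum_j(V_j+\nabla V_j^TY)H_j^{e_j}>0\quad\text{on }\Omega\setminus\{x^*\}.
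$$

Also $x^T\nabla f(x)>0$ on the unit sphere, since this holds in the base state. Hence there is no other K–T point.

The function $H_n$ is Lipschitz on $R^n$ and vanishes at $x^*$. So (7) gives a constant $C_1$ such that

$$
\|z_k-x^*\|\ge\exp(-C_1\bar\omega^{\,k})\qquad\text{for all }k\ge1. \tag{11}
$$

Finally, combine the countable family into one method that works in blocks, and assign infinitely many blocks to each member. Suppose that $K_i$ evaluations precede block $i$. In this block, run the assigned member from its beginning for $k_i=i(K_i+1)$ evaluations. Then evaluate at its approximation $v_{k_i}$.

This last point has number $(1+1/i)k_i$ in the combined method. Apply the construction to the combined method. By (11),

$$
\|v_{k_i}-x^*\|\ge\exp\big(-C_1\bar\omega^{(1+1/i)k_i}\big).
$$

For each member this holds for infinitely many $i$, which excludes every order greater than $\bar\omega$. □

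Theorems 4.1 and 5.1 together give the main result.

THEOREM 5.2. *For $n\ge2$ and $r\ge0$, there are positive constants $c(n)$ and $C(n,r)$ such that, for all sufficiently large $\mu$,*

$$
c(n)\Big(\frac{\ln\ln\mu}{\ln\mu}\Big)^{n-1}\le\omega^*(n,r,\mu)-1\le C(n,r)\Big(\frac{\ln\ln\mu}{\ln\mu}\Big)^{n-1}.
$$

COROLLARY 5.1. *Let $n\ge2$, and let $r$ be fixed.*

*(a) For any $\omega>1$, no method of type $r$ attains order $\omega$ on all analytic problems (10) with a unique K–T point.*

*(b) Let $\mu$ be large. Suppose that a method of type $r$ converges R-quadratically per iteration on every problem in $\mathcal C(n,\mu)$, and eventually uses at most $p$ evaluations per iteration. Then $p\ge c(n,r)(\ln\mu/\ln\ln\mu)^{n-1}$.*

*Proof.* For (a), take $\mu$ large in Theorem 5.1. In (b), the method attains every order between $1$ and $2^{1/p}$, so $2^{1/p}\le1+C(n,r)\lambda^{n-1}$. □

## 6. Some Discussions and Examples

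EXAMPLE 1. Minimize $x_1$ subject to $0\le x_2\le x_1^3$ and $\|x\|^2\le1$. The solution is the origin, where no multipliers exist. Condition (2) holds with $\mu=3$, so Theorem 4.1 applies. Equality constraints written as pairs of inequalities, as Zhang and Zhang (2001) suggest, are likewise covered whenever the problem is in $\mathcal C(n,\mu)$, although the Mangasarian–Fromovitz condition then fails.

EXAMPLE 2. Problem (10) satisfies the Mangasarian–Fromovitz condition at every point of $R^n$. Linear independence and strict complementarity hold trivially at its solution. Among the regularity conditions that Zhang and Zhang (2001) place on the problem, only second order sufficiency is missing.

Theorem 5.1 applies to all deterministic SQP variants with derivatives of bounded order, whatever line search, correction steps or matrix updates they use. A good starting point does not remove the obstruction. One method started from all rational points is a countable family, so a single problem (10) limits its order from starting points arbitrarily close to $x^*$.

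The results have the following limits.

(1) Algorithm A shows what the evaluations make possible, and it is not a practical solver. It uses exact arithmetic and a known exponent $\mu$. Its search through guesses may be extremely long.

(2) The bounds match for fixed $n$ and $r$ as $\mu$ grows. They do not determine the best order for small exponents such as $\mu=4$.

(3) Randomized methods and nonisolated solutions are not treated.

(4) The problem is accessible only through evaluations. Theorem 5.1 does not apply to polynomial data of known degree, which finitely many evaluations determine.

## References

Abramovich, D., Temkin, M. and Włodarczyk, J. (2024), Functorial embedded resolution via weighted blowings up, *Algebra & Number Theory* 18: 1557–1587.

Bierstone, E. and Milman, P.D. (1988), Semianalytic and subanalytic sets, *Publications Mathématiques de l'IHÉS* 67: 5–42.

Brent, R., Winograd, S. and Wolfe, P. (1973), Optimal iterative processes for root-finding, *Numerische Mathematik* 20: 327–341.

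Burke, J.V. and Han, S.P. (1989), A robust sequential quadratic programming method, *Mathematical Programming* 43: 277–303.

Delves, L.M. and Lyness, J.N. (1967), A numerical method for locating the zeros of an analytic function, *Mathematics of Computation* 21: 543–560.

Doikov, N. and Nesterov, Y. (2022), Local convergence of tensor methods, *Mathematical Programming* 193: 315–336.

Fernández, D. and Solodov, M. (2010), Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems, *Mathematical Programming* 125: 47–73.

Griewank, A. (1985), On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Review* 27: 537–563.

Karapetyants, M., Kolmogorov, V. and Zapata, J. (2026), A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329.

Lecerf, G. (2002), Quadratic Newton iteration for systems with multiplicity, *Foundations of Computational Mathematics* 2: 247–293.

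Lee, C.-p. and Wright, S.J. (2026), Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.

Leykin, A., Verschelde, J. and Zhao, A. (2006), Newton's method with deflation for isolated singularities of polynomial systems, *Theoretical Computer Science* 359: 111–122.

Morgan, A.P., Sommese, A.J. and Wampler, C.W. (1992), A power series method for computing singular solutions to nonlinear analytic systems, *Numerische Mathematik* 63: 391–409.

Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester.

Schröder, E. (1870), Über unendlich viele Algorithmen zur Auflösung der Gleichungen, *Mathematische Annalen* 2: 317–365.

Traub, J.F. (1964), *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs.

Warga, J. (1992), A necessary and sufficient condition for a constrained minimum, *SIAM Journal on Optimization* 2: 665–667.

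Wright, S.J. (1998), Superlinear convergence of a stabilized SQP method to a degenerate solution, *Computational Optimization and Applications* 11: 253–275.

Zhang, J.-L. and Zhang, X.-S. (2001), A modified SQP method with nonmonotone linesearch technique, *Journal of Global Optimization* 21: 201–218.

Zhou, G.L. (1997), A modified SQP method and its global convergence, *Journal of Global Optimization* 11: 193–205.
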